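\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\Zl}{Z_\ell}
\newcommand{\Zu}{Z_u}
\newcommand{\rmin}{r_{\min}}
\newcommand{\Vhat}{\widehat V}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bexp}{\beta^{(1-\gamma)/\gamma}}

\title{\bf A Short Proof of the Optimal Tradeoff in Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rabinovich, Ramdas, Jordan and Wainwright determined the non-asymptotic
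tradeoff between the false discovery rate (FDR) and the false
non-discovery rate (FNR) of threshold procedures under generalized
Gaussian tails, and showed that the Benjamini--Hochberg and
Barber--Cand\`es procedures attain it. We derive each half of this result
from one inequality that holds for every realization of the data. The
lower bound then needs only the variance of a binomial variable, and the
power bound for Benjamini--Hochberg only linearity of expectation. The
proofs work under weaker hypotheses and give the optimal risk within
constant factors, even when a constant fraction of the hypotheses are
signals. We also correct three points in the original statements, among
them a sign in the prefactor of the lower bound.
\end{abstract}

\section{Introduction}

A multiple testing procedure can make fewer false discoveries by raising
its threshold, at the cost of missing more signals. Rabinovich, Ramdas,
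Jordan and Wainwright~\cite{RRJW} computed this cost in finite samples.
Their model has $n$ independent observations whose noise has tails of
order $\exp(-|x|^\gamma/\gamma)$, and $n^{1-\beta}$ of the observations
are shifted by $(\gamma r\log n)^{1/\gamma}$. Their main theorem says
that, up to a prefactor, a threshold procedure with FDR at most
$n^{-\kappa}$ has FNR at least
\[
n^{-D_\gamma(\beta+\kappa,\,r)},\qquad\text{where }
D_\gamma(a,b):=\big|a^{1/\gamma}-b^{1/\gamma}\big|^\gamma .
\]
This holds when $r$ exceeds a critical value close to $\beta+\kappa$;
below that value the FNR is at least a constant. Their second theorem
gives matching upper bounds for the Benjamini--Hochberg (BH) and
Barber--Cand\`es (BC) procedures.

The difficulty is that the threshold $T$ may depend on the data in any
way. The original proofs deal with this by bounding the probability that
$T$ falls on a given side of a fixed threshold $\tau$. The lower bound
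takes three lemmas, each split into two cases, and four applications of
Bernstein's inequality. The upper bounds take three further applications.

We show that no estimate on the distribution of $T$ is needed. For the
lower bound, we add the two error proportions of $T$, with weights chosen
so that the sum is at least $1$, less two binomial fluctuations, on
whichever side of $\tau$ the threshold falls. One expectation then gives
a linear constraint on the pair $(\FDR,\FNR)$. Both regimes of the
theorem, and the bound on the combined risk, are read off from this
constraint. For the upper bound, we observe that on every realization BH
misses at most twice as many signals as a suitable fixed threshold.

We prove both theorems over their full range of parameters. Three points
in their printed statements are false and have to be
corrected.\footnote{All comparisons are with the May 2017 preprint
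of~\cite{RRJW}. We make no claim about the wording of the journal
version.} For $\gamma>1$, a constant in the exponent of the lower bound's
prefactor must be negative rather than positive. FDR control for BC needs
an additional assumption, for which we take the usual one of symmetric
noise. In one degenerate case of the BH bound, $D_\gamma$ must be replaced
by its one-sided version. Appendix~\ref{AppCounter} gives a counterexample
for each point.

\subsection{Related work}

The rates, and the idea of comparing a data-dependent threshold with a
fixed one, come from~\cite{RRJW}. That paper builds on Arias-Castro and
Chen~\cite{AC}, who found the consistency boundary $r=\beta$ and also
analyzed BH and BC through fixed thresholds. The dichotomy that a low
threshold admits many nulls while a high one misses many signals is common
to both papers. It also underlies a bound of Castillo and
Roquain~\cite[Section~14]{CR}, which shows that threshold rules have risk
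close to one when signals are weak. Our Lemma~\ref{LemLower} uses the same
dichotomy. What it adds is the weighting, which makes a variance bound
sufficient even when both error rates are polynomially small. A BH power
bound of the same shape as our Lemma~\ref{LemUpper} appears in work of Mor
Waknin and Shkolnisky~\cite[Lemma~S2.13]{MS} on template detection.

Two later approaches to lower bounds cover other settings with more
machinery. Rabinovich, Jordan and Wainwright~\cite{RJW} construct
deterministic proxies for the numbers of discoveries and false
discoveries, and evaluate them through concentration of order statistics.
They recover the exponent above for Gaussian noise and treat several
dependent models. Abraham, Castillo and Roquain~\cite{ACR} obtain
asymptotic minimax results over all procedures. They assume a monotone
likelihood ratio and a vanishing fraction of signals, neither of which is
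assumed here.

Section~\ref{SecSetup} describes the model and Section~\ref{SecMain}
states the results. All proofs of these results are in
Section~\ref{SecProofs}, and Section~\ref{SecDisc} concludes. The
appendices serve only to compare our statements with the printed ones.

\section{Problem formulation}\label{SecSetup}

We work in the setting of~\cite{RRJW}. The parameters $m,\mu,\beta,r,q$
and $\kappa$ below may depend on $n$, and we omit this from the notation.

\subsection{Multiple testing and error rates}

We observe independent variables $X_1,\dots,X_n$, of which $m$ are
\emph{signals} and the rest are \emph{nulls}, with $1\le m<n$. A procedure
rejects some of them. Its false discovery and false non-discovery
proportions are
\[
\FDP:=\frac{\#\{\text{rejected nulls}\}}{1\vee\#\{\text{rejections}\}},
\qquad
\FNP:=\frac{\#\{\text{signals not rejected}\}}{m}.
\]
We write $\FDR:=\E[\FDP]$ and $\FNR:=\E[\FNP]$. The \emph{combined risk}
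is $\Risk:=\FDR+\FNR$.

\subsection{Tail generalized Gaussian model}

Nulls are distributed as a variable $G$, and signals as $G+\mu$ with
$\mu>0$. The survival function $\Psi(t):=\P(G\ge t)$ satisfies
$\Psi(0)=1/2$ and, for constants $\gamma\ge1$ and $\Zl,\Zu>0$,
\begin{equation}\label{EqTail}
\frac{e^{-|t|^\gamma/\gamma}}{\Zl}\le\min\{\Psi(t),1-\Psi(t)\}
\le\frac{e^{-|t|^\gamma/\gamma}}{\Zu}\qquad\text{for all }t\in\mathbb R.
\end{equation}
(In~\cite{RRJW}, the centering at the origin is noted just after the tail
condition, and $\Psi(0)=1/2$ is used in Appendix~B.) Taking $t=0$ shows
that $\Zu\le2\le\Zl$.

\subsection{Threshold-based procedures}

A threshold-based procedure rejects $\{i:X_i\ge T\}$, where $T$ is a
random variable with values in $(-\infty,\infty]$. We write $\FDP(T)$,
$\FNR(T)$ and so on for its errors. In the lower bounds $T$ is arbitrary:
it may be randomized, and may even depend on which observations are
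signals.

\subsection{The BH and BC procedures}\label{SecAlg}

For $t>0$, let $N_+(t):=\#\{i:X_i\ge t\}$ and
$N_-(t):=\#\{i:X_i\le-t\}$. At level $q\in(0,1/2)$, both procedures use
the threshold
\begin{equation}\label{EqAlg}
T=\min\big\{t\in\{X_1,\dots,X_n\}:\ t>0,\ \Vhat(t)\le qN_+(t)\big\},
\end{equation}
with $\min\emptyset=\infty$. The nonincreasing function $\Vhat$ estimates
the number of false discoveries:
\[
\Vhat_{\BH}(t):=n\Psi(t),\qquad \Vhat_{\BC}(t):=1+N_-(t).
\]
Like~\cite{RRJW}, we quote the classical FDR guarantees. They are the only
outside results we use, and they play no part in any bound on the FNR.
\begin{itemize}
\item If the $p$-values are independent and each null $p$-value satisfies
$\P(p\le u)\le u$ for all $u\in[0,1]$, then BH has
$\FDR\le q$~\cite{BH,BY}. This applies to $p_i=\Psi(X_i)$.
\item Suppose that, given $|X_1|,\dots,|X_n|$ and the values of the
signals, the signs of the nulls are independent and uniform. Then BC has
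$\FDR\le q$; see~\cite{BC} and~\cite[Section~4]{AC}. This applies when $G$
is symmetric. (Those papers let $t$ range over the $|X_i|$, which gives
the same rejections.)
\end{itemize}

\section{Main results}\label{SecMain}

We first state the lower bound and then the upper bounds, each followed by
its consequence for the combined risk.

\subsection{Scaling of the parameters}

Write $\log_n x:=\log x/\log n$, and define $\beta$, $r$ and $\kappa$ by
\[
m=n^{1-\beta},\qquad \mu=(\gamma r\log n)^{1/\gamma},\qquad q=n^{-\kappa},
\]
where $q$ is the target FDR. For $s>0$, the one-sided version of
$D_\gamma(s,r)$ is
\[
\Delta(s):=\big(r^{1/\gamma}-s^{1/\gamma}\big)_+^\gamma .
\]
It equals $D_\gamma(s,r)$ for $s\le r$ and vanishes for $s\ge r$.

\subsection{Lower bound for threshold-based procedures}

For the lower bounds we assume that
\begin{equation}\label{EqCond}
m\le n/2,\qquad r>\beta,\qquad n^{1-r}\ge32\Zl .
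\end{equation}

\begin{thm}\label{ThmLower}
Assume~\eqref{EqCond} and $q\le\min\{1/24,\,1/(6\Zl)\}$, and set
$\rmin:=\beta+\kappa-\log_n(6\Zl)$. Every threshold $T$ with
$\FDR(T)\le q$ satisfies
\[
\FNR(T)\ge
\begin{cases}
\dfrac1{16}&\text{if }r\le\rmin,\\[2ex]
\dfrac{(6\Zl)^{-\bexp}}{8\Zl}\;n^{-D_\gamma(\beta+\kappa,\,r)}
&\text{if }r>\rmin.
\end{cases}
\]
\end{thm}

The hypotheses of~\cite[Theorem~1]{RRJW} imply ours, and under them the
two theorems divide the regimes in the same way
(Appendix~\ref{AppMatch}). The original constant in the first regime is
$1/32$. The original prefactor in the second is $c_0\exp(c_1\bexp)$, where
$c_0$ and $c_1$ depend only on $(\Zl,\Zu,\gamma)$. Ours has this form,
with $c_1=-\log(6\Zl)$.

The printed theorem also asserts that $c_1>0$. For $\gamma=1$ the sign is
immaterial, because the prefactor is a constant. For $\gamma>1$ the
assertion is false: with $\beta+\kappa=r$ and $\beta\to0$, it would make
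the FNR exceed one. Appendix~\ref{AppCounter} shows that even $c_1=0$ is
impossible, so Theorem~\ref{ThmLower} has the correct form.

\begin{cor}\label{CorLower}
For $r>\beta$, the equation $\kappa=D_\gamma(\beta+\kappa,r)$ has a unique
solution $\kappa_*$, and $0<\kappa_*<r-\beta$. Under~\eqref{EqCond}, every
threshold $T$ satisfies
\[
\Risk(T)\ge\frac{n^{-\kappa_*}}{6\Zl}.
\]
\end{cor}

\subsection{Upper bounds for the BH and BC procedures}

The upper bounds require no minimum sample size or signal strength.

\begin{thm}\label{ThmUpper}
Let $r\le1$ and $q\in(0,1/2)$, and set
$B:=\frac2{\Zu}\big(\frac4{\Zu}\big)^{\bexp}n^{-\Delta(\beta+\kappa)}$.
\begin{enumerate}
\item[(a)] The BH procedure has $\FDR\le q$ and $\FNR\le B$.
\item[(b)] The BC procedure has $\FNR\le B+2e^{-qm/11}$. In particular,
$\FNR\le B+q$ if $qm\ge64\log(1/q)$. If $G$ is symmetric, then also
$\FDR\le q$.
\end{enumerate}
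\end{thm}

Appendix~\ref{AppMatch} checks that this contains~\cite[Theorem~2]{RRJW},
corrected as in the introduction, and that our prefactor is smaller.

\begin{cor}\label{CorUpper}
Let $\beta<r\le1$ and $q=c_*n^{-\kappa_*}$ with $0<c_*<1/2$. The BH
procedure satisfies
\[
\Risk\le\Big(c_*+\frac{8}{c_*\Zu^2}\Big)\,n^{-\kappa_*}.
\]
If $G$ is symmetric, BC satisfies the same bound with the additional term
$2\exp(-c_*n^{1-r}/11)$.
\end{cor}

The additional term is $O(1/n)$, and hence negligible, when $c_*$ is fixed
and $r$ is bounded away from one.

\paragraph{Linear sparsity.}
The constants in the two corollaries do not involve $\beta$, $r$ or
$\gamma$. The optimal risk is therefore of exact order $n^{-\kappa_*}$
throughout the range~\eqref{EqCond}. This includes the case $m=\pi_1n$
with $\pi_1\le1/2$ fixed, where the bounds in~\cite{RRJW} carry an extra
factor of the form $\exp(c\,(\log n)^{1-1/\gamma})$.

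\section{Proofs}\label{SecProofs}

We index fixed thresholds by $\tau_s:=(\gamma s\log n)^{1/\gamma}$, so
that $\tau_r=\mu$. Since $\FNR(\tau_s)=\P(G<\tau_s-\mu)$,
condition~\eqref{EqTail} gives, for $0<s\le r$,
\begin{equation}\label{EqFixed}
\frac{n^{-s}}{\Zl}\le\Psi(\tau_s)\le\frac{n^{-s}}{\Zu},
\qquad
\frac{n^{-\Delta(s)}}{\Zl}\le\FNR(\tau_s)\le\frac{n^{-\Delta(s)}}{\Zu}.
\end{equation}
We need two facts about the exponent. First, $D_\gamma(a,b)\le|a-b|$,
because $x^\gamma+y^\gamma\le(x+y)^\gamma$ for $x,y\ge0$. Second, on
$(0,r)$ we have $\Delta'=-L$, where $L(s):=(\Delta(s)/s)^{1-1/\gamma}$,
with $0^0=1$. The function $L$ is nonincreasing and $\Delta$ is constant
beyond $r$, so $\Delta(s)-\Delta(s+h)\le hL(s)$ for $h\ge0$. That is,
\begin{equation}\label{EqShift}
n^{-\Delta(s+\log_nA)}\le A^{L(s)}\,n^{-\Delta(s)}
\qquad\text{for all }s>0,\ A\ge1 .
\end{equation}
If $s\ge\beta$ and $r\le1$, then $L(s)\le\bexp$.

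\subsection{Proof of Theorem~\ref{ThmLower}}

Each fixed threshold imposes a linear constraint on the errors of all
random thresholds.

\begin{lem}\label{LemLower}
Fix $\tau\in\mathbb R$. Let $V$ count the nulls with $X_i\ge\tau$, let $F$
count the signals with $X_i<\tau$, and put $\lambda:=\E V$ and
$\nu:=\E F$. Every threshold $T$ satisfies
\[
\Big(1+\frac m\lambda\Big)\FDR(T)+\frac{\FNR(T)}{\FNR(\tau)}
\ge1-\frac1{\sqrt\lambda}-\frac1{\sqrt\nu}.
\]
\end{lem}

\begin{proof}
If $T\le\tau$, then at least $V$ nulls and at most $m$ signals are
rejected, so
\[
\Big(1+\frac m\lambda\Big)\FDP(T)\ge
\frac{\lambda+m}{\lambda}\cdot\frac{V}{V+m}
\ge\min\Big\{1,\frac V\lambda\Big\}.
\]
If $T>\tau$, then $m\,\FNP(T)\ge F$. On every realization, therefore,
\[
\Big(1+\frac m\lambda\Big)\FDP(T)+\frac m\nu\,\FNP(T)
\ge1-\Big|\frac V\lambda-1\Big|-\Big|\frac F\nu-1\Big|.
\]
Take expectations, noting that $\nu/m=\FNR(\tau)$. The variance of a
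binomial variable is at most its mean, so
$\E|V-\lambda|\le\sqrt\lambda$ and $\E|F-\nu|\le\sqrt\nu$.
\end{proof}

Apply the lemma at $\tau=\tau_s$ with $s\in[\beta,r]$.
By~\eqref{EqCond}, \eqref{EqFixed} and $\Delta(s)\le r-s$,
\[
\lambda\ge\frac{n^{1-s}}{2\Zl}\ge16,
\qquad
\nu\ge\frac{n^{1-\beta-(r-s)}}{\Zl}\ge16 .
\]
Hence
\begin{equation}\label{EqLine}
\big(1+2\Zl n^{s-\beta}\big)\FDR(T)+\frac{\FNR(T)}{\FNR(\tau_s)}\ge\frac12
\qquad\text{for all }s\in[\beta,r].
\end{equation}
Choose $s=\min\{r,\rmin\}$, which is at least $\beta$ because
$q\le1/(6\Zl)$. Since $s\le\rmin$, we have $2\Zl n^{s-\beta}\le1/(3q)$.
The first term in~\eqref{EqLine} is then at most $q+1/3\le3/8$, and so
\[
\FNR(T)\ge\tfrac18\,\FNR(\tau_s).
\]
If $r\le\rmin$, then $\tau_s=\mu$ and $\FNR(\tau_s)=1/2$. Otherwise
$s+\log_n(6\Zl)=\beta+\kappa$, and~\eqref{EqFixed} and~\eqref{EqShift} give
\[
\FNR(\tau_s)\ge\frac{(6\Zl)^{-L(s)}}{\Zl}\,n^{-\Delta(\beta+\kappa)}
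\ge\frac{(6\Zl)^{-\bexp}}{\Zl}\,n^{-D_\gamma(\beta+\kappa,\,r)},
\]
where we used that~\eqref{EqCond} forces $r<1$. \qed

\subsection{Proof of Corollary~\ref{CorLower}}

On $[0,r-\beta]$, the continuous function
$\kappa\mapsto\kappa-D_\gamma(\beta+\kappa,r)$ increases strictly from a
negative value to a positive one. For larger $\kappa$ it is at least
$\kappa-(\beta+\kappa-r)>0$. This proves the claim about $\kappa_*$.

Now take $s=\beta+\kappa_*$ in~\eqref{EqLine}. Since $\Delta(s)=\kappa_*$,
the coefficients of $\FDR(T)$ and $\FNR(T)$ are both at most
$3\Zl n^{\kappa_*}$, by~\eqref{EqFixed}. \qed

\subsection{Proof of Theorem~\ref{ThmUpper}}

The FDR bounds were quoted in Section~\ref{SecAlg}. Both FNR bounds come
from the following deterministic statement.

\begin{lem}\label{LemUpper}
For every $\tau>0$, the threshold~\eqref{EqAlg} satisfies
\[
\FNP(T)\le2\,\FNP(\tau)+\one\{\Vhat(\tau)>qm/2\}.
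\]
\end{lem}

\begin{proof}
The right side is at least one unless $\FNP(\tau)<1/2$ and
$\Vhat(\tau)\le qm/2$. In that case $N_+(\tau)>m/2$, and the smallest
observation $t\ge\tau$ satisfies
$\Vhat(t)\le\Vhat(\tau)\le qN_+(\tau)=qN_+(t)$. Thus $T\le t$, every
$X_i\ge\tau$ is rejected, and $\FNP(T)\le\FNP(\tau)$.
\end{proof}

Let $s:=\beta+\kappa+\log_n(4/\Zu)$, so that $n^{1-s}/\Zu=qm/4$. We claim
that
\begin{equation}\label{EqUpper}
\FNR(T_{\BH})\le\frac2{\Zu}\,n^{-\Delta(s)},
\qquad
\FNR(T_{\BC})\le\frac2{\Zu}\,n^{-\Delta(s)}+2e^{-qm/11}.
\end{equation}
If $s>r$, both bounds are at least one. If $s\le r$, take expectations in
Lemma~\ref{LemUpper} at $\tau=\tau_s$ and use~\eqref{EqFixed}; only the
indicator remains to be bounded.

For BH the indicator is zero, because $n\Psi(\tau_s)\le qm/4$. For BC,
condition~\eqref{EqTail} and the continuity of its upper bound give
$\P(X_i\le-\tau_s)\le\P(G\le-\tau_s)\le n^{-s}/\Zu$ for every $i$. By
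Markov's inequality and independence,
\[
\P\big(1+N_-(\tau_s)>qm/2\big)
\le2^{1-qm/2}\,\E\,2^{N_-(\tau_s)}
\le2^{1-qm/2}e^{qm/4}\le2e^{-qm/11}.
\]
This proves~\eqref{EqUpper}, and~\eqref{EqShift} shows that
$(2/\Zu)\,n^{-\Delta(s)}\le B$. Finally, if $qm\ge64\log(1/q)$, then
$2e^{-qm/11}\le2q^2\le q$. \qed

\subsection{Proof of Corollary~\ref{CorUpper}}

In~\eqref{EqUpper} we now have $s=\beta+\kappa_*+\log_nA$ with
$A=4/(c_*\Zu)$. Since $\Delta(\beta+\kappa_*)=\kappa_*$, we have
$L(\beta+\kappa_*)\le1$, and~\eqref{EqShift} gives
$n^{-\Delta(s)}\le An^{-\kappa_*}$. Add the bound $\FDR\le q$. For BC, note
also that $qm=c_*n^{1-\beta-\kappa_*}\ge c_*n^{1-r}$. \qed

\section{Discussion}\label{SecDisc}

The proofs show how little of the model the tradeoff uses. The form of the
tails enters only in evaluating a fixed threshold. The lower bounds use
independence only to bound two variances, so they remain true for pairwise
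independent observations. The FNR bound for BH uses only the marginal
distributions, so it holds under arbitrary dependence, although FDR
control may then fail.

\subsection*{Future work}

Lemma~\ref{LemLower} relies on the rejection sets being nested. It would
be useful to have an equally short argument for all procedures under a
monotone likelihood ratio, the setting of~\cite{ACR}. We have also bounded
the combined risk of BC only for symmetric noise. Without symmetry its FDR
can exceed $q$, and we have not determined the largest possible inflation
in terms of $\Zl/\Zu$.

\appendix

\section{Comparison with the original hypotheses}\label{AppMatch}

The critical signal strength in~\cite{RRJW} has two branches. In our
notation it is
\[
\tilde r(q):=
\begin{cases}
\beta+\log_n(1/q)-\log_n(6\Zl)&\text{if }qm\ge3/\log16,\\
1-\log_n(24\Zl)&\text{otherwise.}
\end{cases}
\]
That paper works with $\beta<r<r_{\max}$ for a constant $r_{\max}<1$.

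\paragraph{Lower bound.}
Theorem~1 of~\cite{RRJW} assumes $m\le n/2$, our bound on $q$, and a
sample size for which $n^{1-r_{\max}}>24(\log4)\Zl$. Since $24\log4>32$,
condition~\eqref{EqCond} follows. Its further assumptions $\kappa<1$ and
$r>(\log n)^{-(\gamma-1/2)/\gamma}$ are not needed. On the first branch,
$\tilde r(q)=\rmin$. On the second, $n^{1-\tilde r(q)}=24\Zl$ and
$n^{1-\rmin}=6\Zl qm<12\Zl$. Both are less than $n^{1-r}$, so $r$ lies in
the first regime of both theorems.

\paragraph{Upper bounds.}
Theorem~2 of~\cite{RRJW} assumes, among other things, that $q\le1/24$ and
$r\ge\tilde r(cq)$, where $c=\Zu/(36\Zl)$ for BH and $c=\Zu/(48\Zl)$ for
BC. In place of $B$ it has
\[
\frac2{\Zu}\Big(\frac{6\Zl}{c}\Big)^{2\bexp}n^{-D_\gamma(\beta+\kappa,\,r)},
\]
whose prefactor exceeds ours. If $\tilde r(cq)$ is on the first branch,
then $r\ge\beta+\kappa$ because $6\Zl c<1$. Hence
$\Delta(\beta+\kappa)=D_\gamma(\beta+\kappa,r)$, and our bound implies the
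original one.

For BC, the original theorem also assumes $cqm\ge\frac43\log(1/q)$. This
forces the first branch, and it gives $qm\ge64\log(1/q)$ because
$c\le1/48$. For BH, the second branch can occur only if
$n^{1-r}\le24\Zl$, which is outside the range of the lower bound. Our
bound still implies the original one there if $\beta+\kappa\le r$. If
$\beta+\kappa>r$, the original bound can fail, as shown below.

\section{Necessity of the corrections}\label{AppCounter}

In the first two examples, $m=n/2$, $r=1/2$, $r_{\max}=3/4$, the level $q$
is fixed, and $n\to\infty$ through even integers. The hypotheses
of~\cite{RRJW} then hold for all large $n$.

\paragraph{The sign of $c_1$.}
Let $\gamma>1$, and let $G$ be symmetric with
$\Psi(t)=\frac12e^{-t^\gamma/\gamma}$ for $t\ge0$. This law
satisfies~\eqref{EqTail} whenever $\Zu\le2\le\Zl$. Fix $q$ as in
Theorem~\ref{ThmLower} and let $s=\log_n(1/(2q))$, so that
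$\Psi(\tau_s)=q$. By the law of large numbers,
$\FDR(\tau_s)\to q/(1+q)<q$. For large $n$ we have
$s+\log_n4=\beta+\kappa<r$. Since $L$ is nonincreasing,
\[
\FNR(\tau_s)=\tfrac12\,n^{-\Delta(s)}
\le\tfrac12\,4^{-L(\beta+\kappa)}\,n^{-D_\gamma(\beta+\kappa,\,r)} .
\]
Here $\beta+\kappa=\beta\log_2(2/q)\to0$. Thus $L(\beta+\kappa)$ is
asymptotic to a positive multiple of $\bexp$, which tends to infinity. A
lower bound with prefactor $c_0\exp(c_1\bexp)$ and $c_0>0$ must therefore
have $c_1<0$. The slip in~\cite{RRJW} occurs in its Appendix~B, where a
bound on the absolute change of the exponent is applied with the same sign
in both directions.

\paragraph{FDR control for BC.}
Let $E$ be standard exponential. Let $G$ equal $E$, $-E$ or $-1$ with
probabilities $1/2$, $1/16$ and $7/16$, the choice being independent of
$E$. Then $\E G=0$ and $\Psi(0)=1/2$, and~\eqref{EqTail} holds with
$\gamma=1$, $\Zl=16$ and $\Zu=1/2$. Take $q=1/100$ and
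$\tau=\log(1/(8q))>1$. With $V$ as in Lemma~\ref{LemLower}, we have in
probability
\[
N_-(\tau)/m\to q/2,\qquad \FNP(\tau)\to0,\qquad V/m\to4q .
\]
By the proof of Lemma~\ref{LemUpper}, BC rejects every $X_i\ge\tau$ with
probability tending to one. On that event its FDP is at least $V/(V+m)$.
Hence $\liminf\FDR\ge4q/(1+4q)>3q$, so the tail condition alone does not
give FDR control.

\paragraph{The one-sided exponent.}
Fix the law of $G$ and values of $n,\beta,r$ that meet the original
conditions on sparsity and sample size for the BH bound. Enlarge $\Zl$
until $n^{1-r}\le24\Zl$; this preserves~\eqref{EqTail} and those
conditions. Then $r\ge\tilde r(cq)$ for all small $q$. As $q\to0$, BH
rejects nothing with probability tending to one, so its FNR tends to one.
But $D_\gamma(\beta+\kappa,r)\to\infty$, so the printed bound tends to
zero.

\begin{thebibliography}{9}

\bibitem{ACR}
K.~Abraham, I.~Castillo and \'E.~Roquain.
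Sharp multiple testing boundary for sparse sequences.
\emph{Annals of Statistics} 52, 2024. arXiv:2109.13601.

\bibitem{AC}
E.~Arias-Castro and S.~Chen.
Distribution-free multiple testing.
\emph{Electronic Journal of Statistics} 11:1983--2001, 2017.
Section numbers refer to arXiv:1604.07520.

\bibitem{BC}
R.~F. Barber and E.~J. Cand\`es.
Controlling the false discovery rate via knockoffs.
\emph{Annals of Statistics} 43:2055--2085, 2015.

\bibitem{BH}
Y.~Benjamini and Y.~Hochberg.
Controlling the false discovery rate: a practical and powerful approach to
multiple testing.
\emph{Journal of the Royal Statistical Society, Series B} 57:289--300, 1995.

\bibitem{BY}
Y.~Benjamini and D.~Yekutieli.
The control of the false discovery rate in multiple testing under
dependency.
\emph{Annals of Statistics} 29:1165--1188, 2001.

\bibitem{CR}
I.~Castillo and \'E.~Roquain.
On spike and slab empirical Bayes multiple testing.
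\emph{Annals of Statistics} 48, 2020.
Section numbers refer to arXiv:1808.09748.

\bibitem{MS}
K.~Mor Waknin and Y.~Shkolnisky.
Multiple testing for detecting rotated templates in Gaussian noise.
arXiv:2611.39638, 2026.

\bibitem{RJW}
M.~Rabinovich, M.~I. Jordan and M.~J. Wainwright.
Lower bounds in multiple testing: a framework based on derandomized
proxies. arXiv:2005.03725, 2020.

\bibitem{RRJW}
M.~Rabinovich, A.~Ramdas, M.~I. Jordan and M.~J. Wainwright.
Optimal rates and tradeoffs in multiple testing.
arXiv:1705.05391, May 2017.
Journal version: \emph{Statistica Sinica} 30:741--762, 2020.

\end{thebibliography}

\end{document}
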